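# Calibration Functions Determine the Sample Complexity of Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn with a given task loss. For least-squares surrogates, the known guarantees are of order $1/H(\varepsilon)^2$, where $H$ is the calibration function. We determine the minimax sample complexity under the well-specification assumption behind these guarantees. For every finite loss and every least-squares surrogate, consistent or not, it is the *first* power of the reciprocal of the best calibration function. This holds up to constant factors in $\varepsilon$ and a factor close to $\ln k/\varepsilon^2$, where $k$ is the number of predictions. A factor of this size is unavoidable. The lower bound applies to all learning algorithms, so a small calibration function is an information-theoretic obstacle. We also find the rates for the 0-1 and Hamming losses up to constants, and for the tree-structured and mean average precision losses up to logarithms.

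## 1 Introduction

Learning guarantees for structured prediction are usually obtained in two steps. One bounds the excess risk of a convex surrogate, and then converts it into excess task risk through a calibration function $H$ [2]. For least-squares surrogates in a kernel space, this gives a sample size of order $1/H(\varepsilon)^2$ [5, 12].

Osokin et al. [12] used this bound to compare task losses. On sequences, their calibration function is exponentially small for the 0-1 loss but not for the Hamming loss. Struminsky et al. [16] extended the analysis to inconsistent surrogates. They found that giving up some accuracy can improve the calibration function exponentially.

However, these are upper bounds for particular algorithms. They do not show that a loss with a small calibration function is hard, or that the trade-offs of [16] are necessary. Nowak-Vila et al. [11, Section 3.2] raised this issue. They left open how the minimax rates depend on the sample size and on the output space.

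**Contributions.** We answer this question for arbitrary finite losses, up to the factor stated in the abstract. Theorem 1 shows that the minimax sample complexity is essentially $B^2/H^*(\varepsilon)$. Here $B$ bounds the norm of the optimal score function, and $H^*$ is the calibration function under the best decoder. The upper bound improves the dependence on the calibration function quadratically. The lower bound shows that no method, convex or not, improves it further. We then obtain sharper rates for the main examples of [12, 16]. In particular, the trade-off found in [16] for the tree-structured loss applies to every learner.

Section 2 fixes the setting and Section 3 reviews calibration functions. Section 4 states the main result, Section 5 treats particular losses, and Section 6 discusses related work. All proofs are in the appendix.

## 2 Notation and Preliminaries

There are $k\ge2$ predictions and $m$ labels. The task loss is a matrix $L\in[0,1]^{k\times m}$. We write $\Delta_m$ for the probability simplex and $e_y$ for its vertices. For a label distribution $q\in\Delta_m$ and a randomized prediction $\mu\in\Delta_k$, put
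$$\ell^*(q)=\min_i(Lq)_i,\qquad \delta\ell(\mu,q)=\mu^\top Lq-\ell^*(q).$$
We identify an input with its feature vector $x$ in the unit ball of $\ell_2$. The conditional law of the label is $q(x)$. The excess risk of a predictor $x\mapsto\mu(x)$ is $\mathbb E\,\delta\ell(\mu(x),q(x))$.

A *least-squares surrogate* is given by a matrix $U\in\mathbb R^{d\times m}$ and weights $\pi\in\Delta_d$:
$$\Phi(\theta,y)=\tfrac12\|\theta-Ue_y\|_\pi^2,\qquad \|z\|_\pi^2=\sum_l\pi_lz_l^2 .$$
Its excess conditional risk is $\delta\phi(\theta,q)=\frac12\|\theta-Uq\|_\pi^2$.

The surrogate of [12, 16] with score subspace $\mathcal F$ corresponds to uniform weights and $U=-P_{\mathcal F}L$, where $P_{\mathcal F}$ is the orthogonal projection. In [5, 11, 14], $U$ is a factor of $L$. We assume no relation between $U$ and $L$.

**Well-specification.** Fix a set $\Pi$ of weights. Normalize $U$ so that $\|Ue_y\|_\pi\le1$ for all $y$ and all $\pi\in\Pi$. The model $\mathcal D(B)$ consists of the distributions of $(x,y)$ for which there are $w_1,\dots,w_d\in\ell_2$ with
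$$(Uq(x))_l=\langle w_l,x\rangle\ \text{ a.s.},\qquad \sum_l\pi_l\|w_l\|^2\le B^2\quad\text{for all }\pi\in\Pi. \tag{1}$$
We consider two choices of $\Pi$.

- The *Hilbert–Schmidt model* has $\Pi=\{\pi\}$. This is the assumption of [5] and [12, Section 3.3], in orthonormal coordinates.
- The *coordinatewise model* has $\Pi=\Delta_d$, that is, $\max_l\|w_l\|\le B$. This is the assumption of [11].

The *minimax sample complexity* $N_{\min}(\varepsilon)$ is the least $N$ for which some learner, given $N$ i.i.d. examples, has expected excess risk at most $\varepsilon$ on every distribution in $\mathcal D(B)$.

We use the factorization norm $\gamma_2(M)$. It is the least possible maximal row norm of $A$ over factorizations $M=AZ$ in which the columns of $Z$ have norm at most one. The letters $c$ and $C$ denote positive absolute constants.

## 3 Calibration Functions and Known Guarantees

A *decoder* is a map $\mathrm{pred}:\mathbb R^d\to\Delta_k$. As in [12, 16], its calibration function is
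$$H_{\pi,\mathrm{pred}}(\varepsilon)=\inf\{\delta\phi(\theta,q):\ \delta\ell(\mathrm{pred}(\theta),q)\ge\varepsilon\},$$
with $\inf\emptyset=\infty$. Learning guarantees use a convex lower bound on this function. We take the best one.

**Definition (optimal calibration function).** $H^*(\varepsilon)$ is the supremum of $\check H(\varepsilon)$ over all $\pi\in\Pi$, all decoders, and all convex $\check H:[0,\infty)\to[0,\infty)$ with $\check H\le H_{\pi,\mathrm{pred}}$.

The function $H^*$ depends only on $L$, $U$ and $\Pi$. Every convex lower bound obtained in [12, 16] for the argmax decoder is a lower bound on $H^*$.

With a tuned step size, averaged stochastic gradient descent (ASGD) has excess surrogate risk $O(B/\sqrt N)$. The usual two-step argument therefore gives
$$N_{\min}(\varepsilon)=O\big(B^2/H^*(\varepsilon)^2\big). \tag{2}$$

## 4 Sample Complexity for Arbitrary Losses

Put $B_0=9$ in the Hilbert–Schmidt model. In the coordinatewise model, put $B_0=\max\{2\gamma_2(U),\sqrt{32\ln(11d)}\}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

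**Theorem 1 (minimax sample complexity).** Let $L$ be any task loss, $U$ any least-squares surrogate, and $0<\varepsilon\le1/4$.

(a) If $B\ge B_0$, then
$$N_{\min}(\varepsilon)\ \ge\ \frac{B^2}{192\,H^*(4\varepsilon)}.$$

(b) If $B\ge1$, then for every integer $t\ge1$,
$$N_{\min}\big((t+3)\varepsilon\big)\ \le\ Ct^3\,\frac{B^2}{H^*(\varepsilon)}\left(\frac{\ln k}{\varepsilon^2}\right)^{1+2/t}.$$

For (a), duality turns a small calibration function into label distributions that call for different predictions but have nearly the same surrogate minimizer. The norm budget then pays for about $B^2/H^*$ independent copies of this ambiguity.

For (b), we split the regression error into bias and label noise. The bound (2) charges both at the worst-case price $1/H^*$. We show that only the bias needs to pay it. The difficulty is that the best decoder is nonlinear and may be very sensitive to noise. We replace it by $k$ affine tests whose range is bounded independently of $H^*$. The tests are chosen adaptively by exponential weights and evaluated on independent ASGD runs. The complete proof is in Appendix B.

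**Remark 1.** Consider a family of problems in the Hilbert–Schmidt model, with $\ln k$ and $B\ge9$ polynomial in the problem size. By Theorem 1, the sample complexity is polynomial in the size and in $1/\varepsilon$ *if and only if* $1/H^*(\varepsilon)$ is. Thus the efficiency criterion of [12] is exact once the decoder is optimized.

**Remark 2.** The theorem covers inconsistent surrogates. If $H^*(4\varepsilon)=0$, no sample size guarantees accuracy $\varepsilon$ from (1) alone.

**Remark 3.** In [12, 16], the norm of the optimal score function is bounded through a stronger assumption, on the sum of the norms of all conditional probabilities. Part (b) of the next proposition shows that this assumption makes every loss statistically easy. Exponential differences between losses are therefore real under (1) but disappear under the stronger assumption. Part (a) shows that the factor $\ln k/\varepsilon^2$ in Theorem 1 cannot be removed.

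**Proposition 2.**

(a) For infinitely many $k$ there is a loss with the following property. In the Hilbert–Schmidt model with $U=L$ and uniform weights, $H^*(\varepsilon)\ge\varepsilon^2/(4k)$ and $N_{\min}(\varepsilon)\ge cB^2k\ln k/\varepsilon^4$ for all $B\ge1$ and $\varepsilon\le1/8$.

(b) Suppose that $q_y(x)=\langle w_y,x\rangle$ with $\sum_y\|w_y\|\le Q$. Then, for every loss and every $\varepsilon\le 1$, ASGD reaches excess risk $\varepsilon$ with $\lceil128\,Q^2\ln(2k)/\varepsilon^4\rceil$ examples.

## 5 Rates for Particular Losses

In this section $U=L$, so (1) says that the conditional risks of the predictions are linear in the features. All bounds hold both in the coordinatewise model and in the Hilbert–Schmidt model with uniform weights.

### 5.1 Classification with the 0-1, Hamming and Tree-Structured Losses

The tree-structured loss of [16] is the distance between leaves of a tree of depth $D$. Nodes at the same depth $s<D$ have the same number of children, at least two, joined to them by edges of length $\alpha_s/2$. Let $b_s$ be the number of nodes at depth $s$. The leaves below such a node form a block of diameter $\eta_s=\sum_{u\ge s}\alpha_u$, with $\eta_0=1$ and $\eta_D=0$. Define
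$$\Psi(\delta)=\max\{b_s\,\eta_{s-1}^2:\ 1\le s\le D,\ \eta_{s-1}\ge\delta\}.$$

**Theorem 3.** Let $B\ge4$ and $\varepsilon\le1/16$.

- For the 0-1 loss on $k$ classes, $N_{\min}(\varepsilon)=\Theta(B^2k/\varepsilon^4)$.
- For the normalized Hamming loss on $T$ bits, $N_{\min}(\varepsilon)=\Theta(B^2T/\varepsilon^4)$.
- For the tree-structured loss,
$$c\,\frac{B^2\,\Psi(16\varepsilon)}{\varepsilon^4}\ \le\ N_{\min}(\varepsilon)\ \le\ C\,\frac{B^2\,\Psi(\varepsilon/8)}{\varepsilon^4}\,\ln^4\frac1\varepsilon .$$

The first two rates prove the exponential separation suggested in [12].

For the tree, the analysis of [16] cuts at one depth $s$. It reaches accuracy about $\eta_s$ with a sample size at least quadratic in $b_s$. Theorem 3 shows that every learner must pay for the blocks it has to resolve, and that the correct dependence on $b_s$ is linear. The upper bound combines several of the inconsistent surrogates of [16], each trained with its own step size.

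### 5.2 Ranking with the Mean Average Precision (mAP) Loss

A prediction is a permutation $\sigma$ of $r$ items. A label is a nonzero vector $y\in\{0,1\}^r$. Following [14], the loss is
$$L(\sigma,y)=1-\frac1{|y|}\sum_{u\le v}\frac{y_uy_v}{\max(\sigma(u),\sigma(v))}. \tag{3}$$

**Theorem 4.** If $r\ge4$, $B\ge2+2\sqrt{1+\ln r}$ and $\varepsilon\le1/384$, then
$$c\,\frac{B^2r^2}{\varepsilon^4\ln r}\ \le\ N_{\min}(\varepsilon)\ \le\ C\,\frac{B^2r^2\ln r}{\varepsilon^4}.$$

The sorting surrogate of [16] has $r$ parameters, while the consistent surrogate has about $r^2/2$. Theorem 4 shows that the quadratic cost is statistical. Below a fixed accuracy, no choice of surrogate or algorithm avoids it.

## 6 Discussion

**Related works.** The closest upper bounds are those of [5, 11, 12, 16]. Faster rates under low-noise conditions appear in [3, 11]. Minimax theory for kernel regression [4] concerns the surrogate risk and does not give lower bounds for the task risk. Lower bounds on the convex calibration dimension [7, 13, 18] limit the dimension of consistent convex surrogates, not the number of examples.

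Our proofs borrow several ideas.

- The representation of the estimator through label-independent weights comes from [5]. The bias–variance analysis of ASGD is standard [1].
- The dual form of the calibration function resembles the modulus of continuity of [6] and the decision-estimation coefficient of [8].
- Choosing estimators for exponential weights through a minimax problem is the exploration-by-optimization method of [10].
- Iterating an approximate Jensen inequality goes back to [9].
- The testing arguments are classical [17].

The main new step is inequality (7), which makes it possible to use bounded tests.

**Conclusion.** The calibration function of a least-squares surrogate, taken with the best decoder, measures the statistical difficulty of the problems on which that surrogate is well specified. The sample complexity grows as its reciprocal.

**Future work.** Our results concern sample size. The decoder in Theorem 1(b) solves convex programs whose size is polynomial in $k$, $m$ and $d$, and these can be exponentially large. The lower bounds are worst-case over feature distributions, so a fixed kernel with a decaying spectrum may allow better rates. We also do not characterize the coordinatewise model for $B<B_0$.

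# Supplementary Material

**Outline.** Appendix A contains three technical lemmas. Appendix B proves Theorem 1, Appendix C proves Proposition 2, and Appendix D proves Theorems 3 and 4.

We use two standard facts repeatedly.

- *Minimax theorem.* A continuous convex–concave function on a product of two convex sets, one of them compact, satisfies $\inf\sup=\sup\inf$.
- *Hoeffding's lemma.* A centered variable $X$ with range of length $R$ satisfies $\mathbb Ee^{\beta X}\le e^{\beta^2R^2/8}$.

## A Technical Lemmas

**Lemma 5 (weights of ASGD).** Let $0<\gamma\le1$, and let $x_1,\dots,x_N,x$ be i.i.d. inputs. There are weights $\alpha_1,\dots,\alpha_N$, depending only on these inputs, such that for all $w\in\ell_2$,
$$\mathbb E\|\alpha\|^2\le\gamma,\qquad \mathbb E\Big(\sum_j\alpha_j\langle w,x_j\rangle-\langle w,x\rangle\Big)^2\le\frac{\|w\|^2}{\gamma N}.$$

*Proof.* For scalar targets $\zeta_j$, run
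$$v_0=0,\qquad v_j=v_{j-1}-\gamma(\langle v_{j-1},x_j\rangle-\zeta_j)x_j,\qquad \bar v=\frac1N\sum_{j<N}v_j.$$
The recursion is linear in the targets. Hence $\langle\bar v,x\rangle=\sum_j\alpha_j\zeta_j$, with weights that depend only on the inputs.

Suppose that $\zeta_j=\langle w,x_j\rangle+\sigma\xi_j$, where the $\xi_j$ are independent random signs. Expanding the square gives
$$\mathbb E\|v_j-w\|^2\le\mathbb E\|v_{j-1}-w\|^2-(2\gamma-\gamma^2)\,\mathbb E\langle v_{j-1}-w,x\rangle^2+\gamma^2\sigma^2 .$$
Sum over $j$ and apply Jensen's inequality to get $\mathbb E\langle\bar v-w,x\rangle^2\le\|w\|^2/(\gamma N)+\gamma\sigma^2$. The first claim is the case $w=0$, $\sigma=1$. The second is the case $\sigma=0$. ∎

Under (1), the ASGD estimate $\hat\theta=\sum_j\alpha_jUe_{y_j}$ therefore decomposes as
$$\hat\theta=Uq(x)+b+\sum_j\alpha_jU\big(e_{y_j}-q(x_j)\big),\qquad \mathbb E\|b\|_\pi^2\le\frac{B^2}{\gamma N}\quad(\pi\in\Pi). \tag{4}$$
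The bias $b$ depends only on the inputs. Given the inputs, the terms of the last sum are independent and centered.

A *prior* $\nu$ is a finitely supported distribution on $\Delta_m$. We write $\bar q$ for its mean and define
$$\operatorname{gap}(\nu)=\min_\mu\mathbb E_\nu\,\delta\ell(\mu,q)=\ell^*(\bar q)-\mathbb E_\nu\,\ell^*(q).$$

**Lemma 6 (dual form of calibration).**

(i) If $H^*(\varepsilon)>1/2$, then $H^*(\varepsilon)=\infty$, and some $\mu$ has $\delta\ell(\mu,q)<\varepsilon$ for all $q$.

(ii) If $0<h<H^*(\varepsilon)$, there is $\pi\in\Pi$ such that, for all priors $\nu$ and all $\theta$,
$$\operatorname{gap}(\nu)\le\varepsilon+\frac{\varepsilon}{2h}\,\mathbb E_\nu\|Uq-\theta\|_\pi^2. \tag{5}$$

(iii) If $h>H^*(4\varepsilon)$, then for every $\pi\in\Pi$ there is a prior with
$$\operatorname{gap}(\nu)\ge2\varepsilon+\frac\varepsilon h\,\mathbb E_\nu\|U(q-\bar q)\|_\pi^2.$$

*Proof.* (i) Some decoder has $H_{\pi,\mathrm{pred}}(\varepsilon)>1/2\ge\delta\phi(0,q)$ for all $q$. So $\mu=\mathrm{pred}(0)$ satisfies $\varepsilon_0:=\max_q\delta\ell(\mu,q)<\varepsilon$. For the constant decoder $\mu$, every positive multiple of $u\mapsto(u-\varepsilon_0)_+$ is an admissible $\check H$.

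(ii) Choose $\pi$, a decoder and $\check H$ with $\check H(\varepsilon)\ge h$. Since $\check H(0)=0$, convexity gives $\check H(u)\ge hu/\varepsilon$ for $u\ge\varepsilon$. Hence $\delta\ell(\mathrm{pred}(\theta),q)\le\varepsilon+(\varepsilon/h)\,\delta\phi(\theta,q)$ for all $\theta$ and $q$. Average over $\nu$.

(iii) No decoder satisfies $\delta\ell\le2\varepsilon+(2\varepsilon/h)\,\delta\phi$ everywhere. Otherwise $\check H(u)=\frac h{2\varepsilon}(u-2\varepsilon)_+$ would be admissible, with $\check H(4\varepsilon)=h$. So for some $\theta$,
$$\min_\mu\max_q\Big[\delta\ell(\mu,q)-\frac\varepsilon h\|\theta-Uq\|_\pi^2\Big]>2\varepsilon .$$
The bracket equals $\mu^\top\rho(q)$ for a continuous map $\rho:\Delta_m\to\mathbb R^k$. Apply the minimax theorem on the convex hull of $\rho(\Delta_m)$. This gives a prior with $\operatorname{gap}(\nu)>2\varepsilon+\frac\varepsilon h\mathbb E_\nu\|\theta-Uq\|_\pi^2$. The last expectation is smallest at $\theta=U\bar q$. ∎

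**Lemma 7 (independent inputs).** Let $q_j,\bar q_j\in\Delta_m$ for $j=1,\dots,n$. Let $A$ and $Z$ satisfy $AZ\bar q_j=U\bar q_j$ for all $j$, where the columns of $Z$ have norm at most one. Draw $j$ uniformly, take the input $x_j=(Z\bar q_j,e_j)/\sqrt2$, and draw the label from $q_j$. Then the linearity condition in (1) holds, with
$$\sum_l\pi_l\|w_l\|^2=2\sum_l\pi_l\|A_l\|^2+2\sum_j\|U(q_j-\bar q_j)\|_\pi^2,$$
where $A_l$ is row $l$ of $A$.

*Proof.* We have $\|x_j\|\le1$. Take $w_l=\sqrt2\,\big(A_l,\ ((U(q_j-\bar q_j))_l)_{j\le n}\big)$. ∎

The inputs in Lemma 7 do not depend on the distributions $q_j$.

## B Proof of Theorem 1

### B.1 Lower bound

We may assume that $H^*(4\varepsilon)$ is finite, hence at most $1/2$ by Lemma 6(i). Fix $h$ with $H^*(4\varepsilon)<h\le1$.

**A hard random prior.** We first construct a random prior $\nu$, taking finitely many values, such that
$$\mathbb E\operatorname{gap}(\nu)=2\varepsilon,\qquad \mathbb E\,\mathbb E_\nu\|U(q-\bar q)\|_\pi^2\le3h\quad\text{for all }\pi\in\Pi. \tag{6}$$

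For one fixed $\pi$, take the prior $\nu_0$ of Lemma 6(iii) with probability $2\varepsilon/\operatorname{gap}(\nu_0)$. Otherwise take the point mass at its mean. This gives (6) for that $\pi$, with $2h$ in place of $3h$.

In the Hilbert–Schmidt model we are done, and $\bar q$ is not random. We set $A=U\bar q$ and $Z=\mathbf 1^\top$.

In the coordinatewise model, consider the vectors $\big(\mathbb E\,\mathbb E_\nu(U(q-\bar q))_l^2\big)_{l\le d}$ over all random priors with mean gap $2\varepsilon$. They form a convex set. For every $\pi\in\Delta_d$, this set has a point whose $\pi$-average is at most $2h$. By the minimax theorem, it has a point with all coordinates at most $3h$, which is (6). We take a factorization $U=AZ$ attaining $\gamma_2(U)$.

In both models, $2\sum_l\pi_l\|A_l\|^2\le B^2/2$.

**Independent copies.** Let $n=\lfloor B^2/(48h)\rfloor\ge1$. For $j\le n$, independently draw $\nu_j$ as in (6) and then $q_j\sim\nu_j$. Let $\bar q_j$ be the mean of $\nu_j$, and build the distribution of Lemma 7.

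Let $E_j$ be the event that
$$\sum_{j'\ne j}\|U(q_{j'}-\bar q_{j'})\|_\pi^2\le B^2/4-4$$
for every extreme point $\pi$ of $\Pi$. Each term lies in $[0,4]$, so on $E_j$ the distribution belongs to $\mathcal D(B)$.

Each term $X$ satisfies $\mathbb Ee^{X/4}\le1+2\,\mathbb EX/4\le e^{3h/2}$. By Markov's inequality, the condition fails for a given $\pi$ with probability at most
$$\exp\big(3hn/2+1-B^2/16\big)\le\exp\big(1-B^2/32\big).$$
A union bound and $B\ge B_0$ give $\mathbb P(E_j)\ge3/4$.

Suppose that $N\le n/4$, and fix the test input $x_j$. It is absent from the training sample with probability at least $3/4$. This event, the event $E_j$ and the pair $(\nu_j,q_j)$ are independent. When $x_j$ is absent, the learner's prediction is independent of $q_j$ given $\nu_j$ and the other pairs. Its conditional expected excess is then at least $\operatorname{gap}(\nu_j)$.

Averaging over $j$, the worst-case excess risk on $\mathcal D(B)$ is at least $\frac34\cdot\frac34\cdot2\varepsilon>\varepsilon$. Therefore $4N_{\min}(\varepsilon)\ge n+1\ge B^2/(48h)$. Let $h$ decrease to $H^*(4\varepsilon)$. ∎

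### B.2 Upper bound

We may assume $(t+3)\varepsilon<1$. By Lemma 6(i), we may also assume $0<H^*(\varepsilon)\le1/2$. Put $h=H^*(\varepsilon)/2$ and take $\pi$ from Lemma 6(ii). After multiplying row $l$ of $U$ by $\sqrt{\pi_l}$, both (4) and (5) hold with the Euclidean norm. Set
$$J=\big\lceil(\ln k/\varepsilon^2)^{1/t}\big\rceil\ge2,\qquad K=2Jt\ge4,\qquad a=\frac{t\varepsilon}{2h}.$$

**Step 1: a robust calibration inequality.** Define
$$\Omega(z)=\inf\big\{a\|z-\tau U(q'-q'')\|^2+K\tau:\ \tau\ge0,\ q',q''\in\Delta_m\big\}.$$
The part of $z$ that can be produced by moving probability mass is charged at the price $K$, which does not depend on $h$. The function $\Omega$ is finite and convex, and $\Omega(U(q'-q''))\le K$ for all $q',q''\in\Delta_m$. We claim that every prior satisfies
$$\operatorname{gap}(\nu)\le(t+1)\varepsilon+\mathbb E_\nu\,\Omega\big(U(q-\bar q)\big). \tag{7}$$

Take any $q_1,\dots,q_J\in\Delta_m$ and any decompositions
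$$U(q_j-\bar q)=z_j+\tau_jU(q_j'-q_j'').$$
Put $\tau=\sum_j\tau_j$ and
$$\tilde q_j=\frac{q_j+\tau_jq_j''+\sum_{j'\ne j}\tau_{j'}q_{j'}'}{1+\tau}\in\Delta_m .$$
Then $U\tilde q_j=\theta+z_j/(1+\tau)$, where $\theta=U(\bar q+\sum_{j'}\tau_{j'}q'_{j'})/(1+\tau)$ does not depend on $j$.

The total variation distance between $\tilde q_j$ and $q_j$ is at most $\tau$, and $\ell^*$ is 1-Lipschitz for this distance. Applying (5) to the uniform prior on the $\tilde q_j$ gives
$$\ell^*\Big(\frac1J\sum_jq_j\Big)-\frac1J\sum_j\ell^*(q_j)\le\varepsilon+\frac{\varepsilon}{2hJ}\sum_j\|z_j\|^2+2\tau .$$
After taking the infimum over decompositions, the right side becomes $\varepsilon+\frac1{tJ}\sum_j\Omega(U(q_j-\bar q))$.

Let $q^{[u]}$ be the average of $J^u$ independent draws from $\nu$. Apply the last inequality to $J$ independent copies of $q^{[u]}$. By convexity of $\Omega$,
$$\mathbb E\,\ell^*(q^{[u+1]})-\mathbb E\,\ell^*(q^{[u]})\le\varepsilon+\tfrac1t\,\mathbb E_\nu\,\Omega(U(q-\bar q)).$$
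Sum this over $u=0,\dots,t-1$. Hoeffding's lemma also gives
$$\ell^*(\bar q)-\mathbb E\,\ell^*(q^{[t]})\le\mathbb E\max_i\big(L(\bar q-q^{[t]})\big)_i\le\sqrt{\frac{\ln k}{2J^t}}\le\varepsilon .$$
Together these prove (7).

**Step 2: bounded affine tests.** We claim that for every $p\in\Delta_k$ there are $\mu\in\Delta_k$ and affine functions $g_1,\dots,g_k$ on $\mathbb R^d$ such that
$$\sum_ip_ig_i\equiv0,\qquad |g_i|\le2K\ \text{ on }U\Delta_m, \tag{8}$$
and, for all $i$ and all $q\in\Delta_m$,
$$\mu^\top Lq-(Lq)_i\le(t+1)\varepsilon+g_i(Uq)-\frac{\|\nabla g_i\|^2}{24a}. \tag{9}$$

Both sides of (9) are affine in $q$, so it suffices to treat $q=e_y$. The difference between the two sides is convex in $(\mu,g)$. Its maximum over $(i,y)$ has compact sublevel sets within the convex set (8). By the minimax theorem, it is therefore enough to satisfy (9) *on average*, for each given joint law of a pair $(I,y)$.

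Fix such a law. Let $\lambda$ be the law of $I$, let $\bar q$ be the law of $y$, and let $q^{(i)}$ be the law of $y$ given $I=i$. Choose $\mu$ optimal for $\bar q$. The average of the left side of (9) is at most $\ell^*(\bar q)-\mathbb E\,\ell^*(q^{(I)})$. By (7), this is at most
$$(t+1)\varepsilon+\mathbb E\,\Omega(z_I),\qquad z_i=U(q^{(i)}-\bar q). \tag{10}$$

The conjugate of an infimal convolution is the sum of the conjugates [15, Theorem 16.4]. Since $\Omega$ is finite and convex, this gives
$$\Omega(z)=\max\Big\{\langle G,z\rangle-\frac{\|G\|^2}{4a}:\ |\langle G,U(q'-q'')\rangle|\le K\ \text{ for all }q',q''\in\Delta_m\Big\}.$$

Let $E=\{i:\lambda_i\le p_i/2\}$. We define functions $f_i$ in two cases.

- For $i\notin E$, let $G_i$ attain the maximum at $z_i$, and put $f_i(\theta)=\langle G_i,\theta-U\bar q\rangle$.
- For $i\in E$, put $G_i=0$ and $f_i\equiv-K$.

Then $g_i=f_i-\sum_jp_jf_j$ satisfies (8). Since $\sum_jp_jf_j(U\bar q)=-Kp(E)$ and $p(E)\ge2\lambda(E)$,
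$$\mathbb E\,g_I(Ue_y)\ge\sum_{i\notin E}\lambda_i\langle G_i,z_i\rangle+K\lambda(E).$$
Also, $\|\sum_jp_jG_j\|^2\le\sum_{j\notin E}p_j\|G_j\|^2\le2\,\mathbb E\|G_I\|^2$. Hence $\mathbb E\|\nabla g_I\|^2\le6\,\mathbb E\|G_I\|^2$, and
$$\mathbb E\Big[g_I(Ue_y)-\frac{\|\nabla g_I\|^2}{24a}\Big]\ge\sum_{i\notin E}\lambda_i\,\Omega(z_i)+K\lambda(E)\ge\mathbb E\,\Omega(z_I).$$
Comparing with (10) proves the claim.

Conditions (8) and (9) imply
$$\|\nabla g_i\|^2\le24a(2K+2)\le72aK. \tag{11}$$
The triples $(p,\mu,g)$ that satisfy them thus form a compact set. The lexicographically smallest solution is a Borel function of $p$, and we use that solution.

**Step 3: the learner.** Set
$$M=\Big\lceil\frac{3tB^2}h\Big\rceil,\qquad S=\Big\lceil\frac{28K^2\ln k}{\varepsilon^2}\Big\rceil,\qquad \beta=\frac{\varepsilon}{14K^2}.$$
Split the sample into $S$ batches of size $M$, and run ASGD with $\gamma=1$ on each. At a test input $x$, this gives estimates $\hat\theta_1,\dots,\hat\theta_S$.

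Start with $p_1$ uniform. In round $s$, take $(\mu_s,g_s)$ from Step 2 for $p_s$, and update
$$p_{s+1,i}=\frac{p_{s,i}\,e^{\beta g_{s,i}(\hat\theta_s)}}{Z_s},\qquad Z_s=\sum_ip_{s,i}\,e^{\beta g_{s,i}(\hat\theta_s)}.$$
Predict with $\bar\mu=\frac1S\sum_s\mu_s$.

Write $q=q(x)$, and let $i^*$ be optimal for $q$. Let $b_s$ be the bias of batch $s$ in (4). The choice of $M$ gives $6a\,\mathbb E\|b_s\|^2\le\varepsilon$.

Condition on $x$, on the earlier batches and on the inputs of batch $s$. This fixes $p_s$, $g_s$, $b_s$ and the weights $\alpha$. By (4),
$$g_{s,i}(\hat\theta_s)=\bar g_{s,i}+\sum_j\alpha_j\big[g_{s,i}(Ue_{y_j})-g_{s,i}(Uq(x_j))\big],\qquad \bar g_{s,i}=g_{s,i}(Uq+b_s).$$
The brackets are independent and centered, and each has range of length at most $4K$. Moreover, $\sum_ip_{s,i}\bar g_{s,i}=0$. Apply Jensen's inequality, then Hoeffding's lemma over the labels and over $i\sim p_s$. The conditional mean of $\ln Z_s$ is at most
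$$2\beta^2K^2\|\alpha\|^2+\tfrac12\beta^2\max_i\bar g_{s,i}^2 .$$
By (8) and (11), $\max_i|\bar g_{s,i}|\le2K+\sqrt{72aK}\,\|b_s\|$. We also have $72aK\,\mathbb E\|b_s\|^2\le12K\varepsilon\le K^2$. So $\mathbb E\max_i\bar g_{s,i}^2\le9K^2$, and
$$\mathbb E\ln Z_s\le7\beta^2K^2.$$

Since $p_{S+1,i^*}\le1$, we have $\beta\sum_sg_{s,i^*}(\hat\theta_s)\le\ln k+\sum_s\ln Z_s$. The index $i^*$ depends only on $x$, so the noise in $g_{s,i^*}(\hat\theta_s)$ has mean zero. Thus
$$\frac1S\sum_s\mathbb E\,\bar g_{s,i^*}\le\frac{\ln k}{\beta S}+7\beta K^2\le\varepsilon .$$

Finally, combine (9) with $|\langle\nabla g,b\rangle|\le\|\nabla g\|^2/(24a)+6a\|b\|^2$ to get
$$\delta\ell(\mu_s,q)\le(t+1)\varepsilon+\bar g_{s,i^*}+6a\|b_s\|^2 .$$
Averaging yields $\mathbb E\,\delta\ell(\bar\mu,q)\le(t+3)\varepsilon$. The sample size is
$$MS=O\Big(\frac{t^3J^2B^2\ln k}{h\,\varepsilon^2}\Big),$$
which is the stated bound. ∎

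## C Proof of Proposition 2

(a) Let the labels be the vectors of $\mathbb F_2^T$, with $T\ge5$. Let the predictions be the $k=2^T-1$ nonzero vectors. Put $L(i,y)=(1-\chi_i(y))/2$, where $\chi_i(y)=(-1)^{\langle i,y\rangle}$.

The argmin decoder satisfies $\delta\ell\le\sqrt2\,\|\theta-Lq\|_2$. Hence $H^*(\varepsilon)\ge\varepsilon^2/(4k)$.

Let $\lambda=8\varepsilon$ and $n=\lfloor B^2k/\lambda^2\rfloor$. Draw independent uniform predictions $I_1,\dots,I_n$, and put $q_j=2^{-T}(1+\lambda\chi_{I_j})$. Then $Lq_j=\frac12\mathbf 1-\frac\lambda2e_{I_j}$. Apply Lemma 7 with every $\bar q_j$ uniform, $A=\frac12\mathbf 1$ and $Z=\mathbf 1^\top$. The squared norm is $\frac12+n\lambda^2/(2k)\le B^2$.

The Kullback–Leibler divergence of $q_j$ from the uniform law is at most $\lambda^2$. So the sample carries at most $N\lambda^2/n$ nats of information about $I_j$. If $N\le n\ln k/(4\lambda^2)$, Fano's inequality shows that the prediction at $x_j$ differs from $I_j$ with probability at least $1/2$. The excess risk is then at least $\lambda/4>\varepsilon$.

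(b) Predict a minimizer of $\hat\theta=\sum_j\alpha_jLe_{y_j}$. The excess is at most $2\|\hat\theta-Lq(x)\|_\infty$.

The sup norm of the bias is at most $\|\sum_j\alpha_jq(x_j)-q(x)\|_1$. By Lemma 5, applied to each $w_y$, its mean is at most $Q/\sqrt{\gamma N}$. By Hoeffding's lemma, the sup norm of the noise has mean at most $\sqrt{\gamma\ln(2k)/2}$. With $\gamma=\varepsilon^2/(8\ln 2k)$ and the stated $N$, both terms are at most $\varepsilon/4$. ∎

## D Derivations for Particular Losses

Here $U=L$. The coordinatewise model is contained in the Hilbert–Schmidt model with uniform weights. We prove the lower bounds in the former and the upper bounds in the latter.

**Lemma 8.** Let $G$ be an orthogonal projection of $\mathbb R^k$ whose diagonal entries are at most $\kappa/k$. Let $\tau\ge\gamma_2(GL)$ and $0<\delta\le\tau$. If $N\ge16B^2\kappa\tau^2/\delta^4$, then ASGD with $\gamma=\delta^2/(4\tau^2)$ satisfies $\mathbb E\|G\hat\theta-GLq(x)\|_\infty\le\delta$.

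*Proof.* In (4), $\|Gb\|_\infty\le\sqrt\kappa\,\|b\|_\pi$, whose mean is at most $\delta/2$. Take a factorization $GL=AZ$ attaining $\gamma_2(GL)$. The projected noise has sup norm at most $\tau\|\sum_j\alpha_jZ(e_{y_j}-q(x_j))\|$. Its mean is at most $\tau\sqrt\gamma=\delta/2$. ∎

**Lemma 9.** Consider $P$ pairs $q_a^+,q_a^-\in\Delta_m$, with midpoints $\bar q_a$, and put $v_a=L(q_a^+-q_a^-)$. Assume the following.

- For each $a$, there are predictions $i^+,i^-$, both optimal for $\bar q_a$, with $(v_a)_{i^-}-(v_a)_{i^+}\ge4g$.
- For each $i$, we have $\sum_a(v_a)_i^2\le\Lambda$.

If $B\ge\max\{2\gamma_2(L),\sqrt\Lambda\}$ and $\varepsilon\le g/8$, then $N_{\min}(\varepsilon)\ge cB^2Pg^4/(\Lambda\varepsilon^4)$.

*Proof.* Put $\lambda=4\varepsilon/g\le1/2$ and $R=\lfloor B^2/(\lambda^2\Lambda)\rfloor$. Use Lemma 7 with $R$ inputs for each pair, so that $n=PR$. Each input receives one of the two label distributions
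$$q_\pm=\bar q_a\pm\tfrac\lambda2(q_a^+-q_a^-),$$
according to an independent random sign. Then $\|w_i\|^2\le2\gamma_2(L)^2+R\lambda^2\Lambda/2\le B^2$.

Comparison with $i^+$ and $i^-$ shows that every $\mu$ has $\delta\ell(\mu,q_+)+\delta\ell(\mu,q_-)\ge2g\lambda$.

We also have $\mathrm{KL}(q_+\|q_-)\le\chi^2(q_+\|q_-)\le8\lambda^2$. If $N\le n/(16\lambda^2)$, Pinsker's inequality shows that flipping one sign changes the law of the sample by at most $1/2$ in total variation. The average excess at each input is then at least $g\lambda/2>\varepsilon$. ∎

For the 0-1, Hamming and mAP losses, the symmetries of $L$ act transitively on the predictions. The projection onto the column space of $L$ therefore has constant diagonal $\operatorname{rank}(L)/k$. Lemma 8 with $\delta=\varepsilon/2$ gives
$$N_{\min}(\varepsilon)\le CB^2\operatorname{rank}(L)\,\tau^2/\varepsilon^4\qquad\text{for any }\tau\ge\max\{1,\gamma_2(L)\}. \tag{12}$$

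**Proof of Theorem 3.**

*The 0-1 loss.* Here $\gamma_2(L)\le2$, so (12) gives the upper bound. For the lower bound, use $\lfloor k/2\rfloor$ disjoint pairs of point masses in Lemma 9, with $g=1/2$ and $\Lambda=1$.

*The Hamming loss.* On $\{\pm1\}^T$ we have $L(i,y)=\frac12-\langle i,y\rangle/(2T)$. The rank is $T+1$ and $\gamma_2(L)\le1$, so (12) applies.

For the lower bound, take $T$ columns of a Hadamard matrix of order $P\in[T,2T)$, and let $\sigma_a$ be the resulting rows. Pair the point masses at $\sigma_a$ and $-\sigma_a$. All predictions tie at the midpoint, so we can take $g=1/2$. Orthogonality of the columns gives $\sum_a(v_a)_i^2=P/T\le2$.

*The tree-structured loss, lower bound.* Let $E_s$ be the matrix indicating that two leaves lie in the same block at depth $s$. Then
$$L=\sum_{s=1}^D\alpha_{s-1}(\mathbf 1\mathbf 1^\top-E_s).$$
Since $\gamma_2(E_s)=1$, we get $\gamma_2(L)\le2$.

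Fix $s$ with $\eta_{s-1}\ge16\varepsilon$. Form at least $b_s/3$ disjoint pairs of sibling blocks at depth $s$. In each block, take the point mass at one leaf. By the triangle inequality, both leaves of a pair are optimal at its midpoint, so $g=\eta_{s-1}/2$. A leaf outside the two blocks is equally far from both, so $\Lambda=\eta_{s-1}^2$. Lemma 9 gives the bound.

*The tree-structured loss, upper bound.* Let $P_s$ be the projection that averages over the blocks at depth $s$. Put $s_0=0$, and let $s_{j+1}$ be the first depth with $\eta_{s_{j+1}}\le\eta_{s_j}/2$. Stop at the first index $n$ with $\eta_{s_n}\le\varepsilon/4$. Then $n=O(\ln(1/\varepsilon))$.

For $j<n$, the projection $G_j=P_{s_{j+1}}-P_{s_j}$ has diagonal entries at most $b_{s_{j+1}}/k$. It annihilates $\mathbf 1$, and it annihilates $E_s$ for $s\le s_j$. Averaging rows does not increase $\gamma_2$, so $\gamma_2(G_jL)\le2\eta_{s_j}$. By the choice of $s_{j+1}$,
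$$\eta_{s_{j+1}-1}>\eta_{s_j}/2>\varepsilon/8.$$
Lemma 8 therefore applies with $\kappa\tau^2\le16\,\Psi(\varepsilon/8)$ and $\delta=\varepsilon/(4n)$.

Run these $n$ estimators on the same sample and add them. The sum estimates $(P_{s_n}-P_0)Lq$ with mean sup-norm error at most $\varepsilon/4$. The vector $P_0Lq$ is constant, and $\|Lq-P_{s_n}Lq\|_\infty\le\eta_{s_n}\le\varepsilon/4$. Predicting a minimizer of the sum thus has excess risk at most $\varepsilon$. ∎

**Proof of Theorem 4.** By (3), the rank of $L$ is at most $r(r+1)/2+1$. The vector $(y_uy_v/|y|)_{u\le v}$ has norm at most one, and
$$\sum_{u\le v}\max(\sigma(u),\sigma(v))^{-2}=\sum_{j\le r}\frac1j\le1+\ln r. \tag{13}$$
Hence $\gamma_2(L)\le1+\sqrt{1+\ln r}$, and (12) gives the upper bound.

For the lower bound, form $\lfloor r/2\rfloor$ disjoint couples of items. For each two couples $\{u,u'\}$ and $\{v,v'\}$, define a pair of label distributions:

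- $q^+$ is uniform on the labels $\{u,v\}$ and $\{u',v'\}$;
- $q^-$ is uniform on the labels $\{u,v'\}$ and $\{u',v\}$.

This gives $P=\binom{\lfloor r/2\rfloor}2$ pairs. The average precision of the label $\{u,v\}$ is
$$\frac12\Big(\frac1{\sigma(u)}+\frac1{\sigma(v)}+\frac1{\max(\sigma(u),\sigma(v))}\Big).$$
The one-item terms cancel in $L(q^+-q^-)$, and each two-item label occurs in at most one pair. By the Cauchy–Schwarz inequality and (13), we can take $\Lambda=(1+\ln r)/4$.

At the midpoint, an optimal ranking puts the four items first. The one-item terms do not depend on their order. The four labels are the edges of a 4-cycle, so the best possible values of the four maxima are $2,3,4,4$. Both orders $(u,v,u',v')$ and $(u,v',u',v)$ attain these values, and so both are optimal.

The corresponding entries of $L(q^+-q^-)$ are $\mp\frac14\big(\frac12-\frac13\big)=\mp\frac1{24}$. Thus $g=1/48$, and Lemma 9 completes the proof. ∎
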